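\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\loss}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\mom}{\mathfrak m_p}
\newcommand{\kw}{\mathsf d}
\newcommand{\vep}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\roman*)}

\title{Minimax rates for learning averaged drifts through normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many multiscale stochastic systems the effective drift of the slow variables is the integral of a known kernel against the invariant law of unobserved fast variables. Saha and Ganguly learn this law by a penalized likelihood over flows. They show that, for fixed data, their estimator approaches the set of maximum likelihood estimators in an iterated limit, without a rate. Under the same hypothesis on the kernel, we prove a bound at every network size and penalty, identify the limit, and obtain convergence at the endpoint Wasserstein exponent. We then bound the distance to the \emph{true} averaged drift, using one discretely observed path of the multiscale system. The bound along the path needs no ergodicity of the slow process. For periodic systems with sufficiently fine sampling and scale separation, the estimator is minimax optimal up to a logarithm for each individual kernel. Over kernels that are $C^s$ in the $d$ slow variables and Lipschitz in the $d'$ fast variables, it attains the exact worst-case rate for the squared error at horizon $T$. This rate is $T^{-(d'+2)/(2d'+2)}$ if $d'\le d/s$, and $T^{-(d+2s)/(2d+2s)}(\log T)^{d/(2d+2s)}$ otherwise.
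\end{abstract}

\section{Introduction}

Molecular, chemical and geophysical models often couple a few slow coordinates to many fast ones. Stochastic averaging replaces such a model by a closed stochastic differential equation (SDE) for the slow coordinates. The drift of this equation involves the invariant law of the fast process, which is seldom available and has to be learned from the slow path.

Saha and Ganguly \cite{SG} represent the invariant law by a normalizing flow and minimize a negative log-likelihood with a $p$-th moment penalty. Their main theorem fixes the data, lets the network size tend to infinity, and then lets the penalty tend to zero. It asserts that the fitted law approaches the set of maximum likelihood estimators (MLEs) in the Wasserstein distances $\mathcal W_{p'}$, $p'<p$, and that the fitted drift does so locally uniformly.

That theorem does not say how large the network or the penalty should be. Nor does it compare the estimator with the drift that generated the data. We address both questions for the same estimator.

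\textbf{Contributions:}
\begin{itemize}
\item For fixed data, we bound the excess penalized loss at network size $n$ by $O(n^{-1-2/d'})$ and show that it vanishes at a finite size. The iterated limit becomes a joint limit in $\mathcal W_p$, towards the MLEs of least moment (Theorem~\ref{th:mle}).
\item We prove an oracle inequality for the true drift along the observed path. It holds without ergodicity and allows a penalty computed from the data (Theorem~\ref{th:oracle}).
\item For periodic systems, we give upper and lower bounds in $L^2$ that match up to a logarithm for each kernel. A network of size $O(\sqrt T)$ always suffices (Theorem~\ref{th:minimax}).
\item We determine the worst-case rate over $C^s$ kernels, including its logarithmic factor. Its exponents stop depending on the fast dimension once $d'>d/s$ (Theorem~\ref{th:exact}).
\end{itemize}
All proofs are in the appendix.

\section{Multiscale systems: Setting}

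The slow process $X$ takes values in $\R^d$, starts at a deterministic point, and is a strong solution of
\begin{equation}\label{eq:slow}
dX(t)=b\bigl(X(t),Y(t/\vep)\bigr)\,dt+\sigma(X(t))\,dW(t),\qquad 0<\vep\le1 .
\end{equation}
Here $Y$ is a c\`adl\`ag Feller process in $\R^{d'}$, independent of the Brownian motion $W$, with semigroup $(P_t)$ and invariant law $\pi_0$. It may be a diffusion or a jump process. The Borel kernel $b$ and the invertible matrix $\sigma$ are known, and $A=\sigma\sigma^\top$. For a law $\rho$ put $\bar b_\rho=\int b(\cdot,y)\rho(dy)$. By $\vep=0$ we mean the averaged equation
\begin{equation}\label{eq:avg}
dX(t)=\bar b_{\pi_0}(X(t))\,dt+\sigma(X(t))\,dW(t).
\end{equation}

Throughout we impose the hypothesis of the main theorem of \cite{SG}: for some $p>1$, $0\le q_0<p-1$ and a locally bounded Borel function $C_b\ge1$,
\begin{equation}\label{eq:lip}
|b(x,y)-b(x,y')|\le C_b(x)\bigl(1+|y|^{q_0}+|y'|^{q_0}\bigr)|y-y'| .
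\end{equation}
Let $\mathcal P_p$ be the set of laws on $\R^{d'}$ with $\mom(\rho)=\int|y|^p\rho(dy)<\infty$. Write $w(y)=1+|y|^p$ and $w(\rho)=1+\mom(\rho)$.

\textbf{Goal:} Estimate $\bar b_{\pi_0}$ from $x_m=X(m\Delta)$, $0\le m\le M$, without knowing the dynamics of $Y$. We put $T=M\Delta$. In all probabilistic statements, $\Delta\le1$ and $T\ge3$.

\section{Methodology}

\textbf{Model reduction in the observation filtration:}
The likelihood is built from \eqref{eq:avg}, whereas the data may come from \eqref{eq:slow}. We first bound the resulting misspecification uniformly in $T$.

\begin{assumption}\label{as:dyn}
There are $C_0\ge1$, $\alpha\in(0,1]$ and functions $1\le V\le C_0w$ and $U\ge V$ such that:
\begin{enumerate}
\item $\sigma$ is $C_0$-Lipschitz, $C_0^{-1}I\le A\le C_0I$, and $\mom(\pi_0)\le C_0$;
\item $|b(x,y)-b(x,0)|\le V(y)$ and $|b(x,y)-b(x',y)|\le V(y)|x-x'|^\alpha$;
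\item $\sup_{t\le T}\EE|b(X(t),0)|^6\le C_0$;
\item if $\vep>0$, then $\sup_t\EE\, U(Y(t))^6\le C_0$, and $|P_t\phi-\pi_0(\phi)|\le U/(1+t)$ whenever $|\phi|\le V$.
\end{enumerate}
\end{assumption}

The constants $c,C>0$ depend only on $d,d',p,q_0$ and, where these appear, on $C_0,\alpha,s$. A subscript indicates further dependence.

\begin{proposition}\label{pr:filter}
Under Assumption~\ref{as:dyn}, $dX=\beta\,dt+\sigma(X)\,dB$, where $\beta$ is adapted to the filtration of $X$ and $B$ is a Brownian motion in that filtration. Moreover,
\[
\EE\int_0^T|\beta(t)-\bar b_{\pi_0}(X(t))|^2dt\le CT\vep^\alpha,\qquad
\EE\int_0^T|\beta(t)-\bar b_{\pi_0}(x_{\lfloor t/\Delta\rfloor})|^2dt\le CT(\Delta^\alpha+\vep^\alpha).
\]
\end{proposition}

No relation between $\Delta$ and $\vep$ is needed, so the data need not be subsampled. The filtering approach to averaging is known; see \cite{KLS,AB}, and \cite{HNS} for related entropy bounds.

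Likelihood inference under averaging was studied for parametric drifts in \cite{PPS}. For single-scale diffusions, nonparametric least squares is analyzed over linear sieves in \cite{CGR} and over bounded network classes in \cite{OK}. Here the class of candidate drifts is unbounded, the network may be arbitrarily large, and the moment penalty is the only regularization.

\subsection{Inference setup}

Put $z_m=(x_{m+1}-x_m)/\Delta$ and
\[
\|f\|_T^2=\frac1M\sum_{m<M}f(x_m)^\top A(x_m)^{-1}f(x_m),\qquad
\Gamma^2=\frac1M\sum_{m<M}\|A(x_m)^{-1}\|\,C_b(x_m)^2 .
\]
We use the same norm for vectors such as $z=(z_m)$. Up to an additive constant, the Euler--Maruyama negative log-likelihood of a drift $f$ is $\frac T2\|f-z\|_T^2$. The penalized loss of \cite{SG} is therefore
\[
\loss_\lambda(\rho)=\tfrac T2\|\bar b_\rho-z\|_T^2+\lambda\mom(\rho),
\]
and the MLE set is $\mathcal A=\operatorname{argmin}_{\mathcal P_p}\loss_0$.

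\textbf{A note about the MLE set:}
In \cite{SG} this set is restricted to absolutely continuous laws. The restriction has to be dropped for convergence to hold. Take $d=d'=1$, $\sigma=1$, $b(x,y)=-\min\{1,\operatorname{dist}(y,\{0\}\cup[1,2])\}$ and $x_M>x_0$. The absolutely continuous MLEs are carried by $[1,2]$. Yet for every $\lambda>0$ the unique minimizer of $\loss_\lambda$ is $\delta_0$, which the zero network produces. We read the theorem of \cite{SG} with $\mathcal A$ as defined above.

\emph{Complexity of the kernel:} Define
\[
g_y=\frac{b(\cdot,y)-b(\cdot,0)}{w(y)},\qquad \cG=\{g_y:y\in\R^{d'}\},\qquad
\hat\kw_k=\inf_{\dim\mathsf V\le k}\ \sup_{g\in\cG}\ \inf_{v\in\mathsf V}\|g-v\|_T .
\]
Thus $\hat\kw_k$ is the Kolmogorov width of $\cG$ at the observed states, and
\begin{equation}\label{eq:rep}
\bar b_\rho=b(\cdot,0)+\int g_y\,w(y)\rho(dy).
\end{equation}

\subsection{Estimation procedure}

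We say that a family $\mathcal Q_n\subset\mathcal P_p$ has \emph{size $n$} if its $\mathcal W_p$-closure contains every law with at most $n$ atoms. This is only a lower bound on its expressivity.

\begin{lemma}[Flows of size $n$]\label{le:flow}
Let $\nu_{\rm ref}\in\mathcal P_p$ be absolutely continuous. Its pushforwards under ReLU networks with one hidden layer of $2n$ units form a family of size $n$. If $d'\ge2$, so do its pushforwards under RealNVP flows with two affine coupling layers whose conditioners are such networks.
\end{lemma}

Similar constructions appear in \cite{YLW,KMR}.

\emph{Flow-based estimator:} Let $\mathcal Q_n$ have size $n\ge32$, and let $\lambda>0$ and $\eta\ge0$. We denote by $\hat q$ any element of $\mathcal Q_n$ with
\[
\loss_\lambda(\hat q)\le\inf_{\mathcal Q_n}\loss_\lambda+\eta,
\]
and put $\hat b=\bar b_{\hat q}$. The estimator of \cite{SG} is the case $\eta=0$. The cost of using a finite network is measured by
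\[
E_n=\begin{cases}61\,T\,\hat\kw_k^2/k\ \text{ with }k=\lfloor n/32\rfloor,& n<dM+2,\\ 0,&n\ge dM+2.\end{cases}
\]

\begin{theorem}[Quantitative convergence to the MLEs of least moment]\label{th:mle}
Assume only \eqref{eq:lip}, and fix arbitrary data.
\begin{enumerate}
\item We have $E_n\le CT\Gamma^2n^{-1-2/d'}$, and for every $\rho\in\mathcal P_p$,
\[
\loss_\lambda(\hat q)\le\loss_\lambda(\rho)+w(\rho)^2E_n+\eta .
\]
\item Suppose $\mathcal A\neq\emptyset$. Then $\mathcal A_0=\operatorname{argmin}_{\mathcal A}\mom$ is nonempty, and for every $\rho_*\in\mathcal A$,
\[
\tfrac T2\|\hat b-\bar b_{\rho_*}\|_T^2+\lambda\mom(\hat q)\le\lambda\mom(\rho_*)+w(\rho_*)^2E_n+\eta .
\]
\item Suppose $\mathcal A\neq\emptyset$. Along any sequence with $\lambda\to0$ and $(E_n+\eta)/\lambda\to0$,
\[
\mathcal W_p(\hat q,\mathcal A_0)\to0,\qquad
\inf_{\rho\in\mathcal A_0}\sup_{x\in\R^d}\frac{|\hat b(x)-\bar b_\rho(x)|}{C_b(x)}\to0 .
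\]
\end{enumerate}
\end{theorem}

The condition on $E_n$ in (iii) holds if $\lambda n^{1+2/d'}\to\infty$. It also holds for one fixed $n\ge dM+2$, which reflects the finite support of nonparametric MLEs \cite{Li}. The proof of (iii) uses only that $\loss_\lambda(\hat q)\le\inf_{\mathcal P_p}\loss_\lambda+o(\lambda)$. By a diagonal argument it therefore also gives the iterated limit of \cite{SG} for any asymptotically dense sequence of families, with $\mathcal W_p$ and $\mathcal A_0$ in place of $\mathcal W_{p'}$ and $\mathcal A$.

\subsection{Convergence to the true drift}

For an It\^o process $dX=\beta\,dt+\sigma(X)\,dB$, define
\begin{gather*}
D(\rho)=\frac1T\int_0^T|\beta(t)-\bar b_\rho(x_{\lfloor t/\Delta\rfloor})|^2dt,\\
\Lambda=\min\Bigl\{(1+\Gamma^2)\,T^{\frac{d'}{2d'+2}},\ \ \Gamma^2+\min_{k\ge1}\bigl(k\log T+T\hat\kw_k^2/k\bigr)\Bigr\}.
\end{gather*}
The quantity $\Lambda$ depends only on the data and the known coefficients.

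\begin{theorem}[Oracle inequality without ergodicity]\label{th:oracle}
Assume \eqref{eq:lip} and $C_0^{-1}I\le A\le C_0I$, and let $\beta$ be any progressively measurable drift. For every $u>0$ there is an event of probability at least $1-e^{-u}$ on which
\begin{equation}\label{eq:oracle}
\tfrac T4\|\hat b-\bar b_\rho\|_T^2+\tfrac\lambda2w(\hat q)\le\tfrac{3\lambda}2w(\rho)+2C_0TD(\rho)+w(\rho)^2E_n+\eta
\end{equation}
simultaneously for all $\lambda\ge C(\Lambda+u)$, all $n,\eta,\hat q$ and all $\rho\in\mathcal P_p$.
\end{theorem}

For example, let $C_b\le C_0$ and let Assumption~\ref{as:dyn} hold. Take $\lambda$ to be a large multiple of $T^{d'/(2d'+2)}$, with $n\ge\lambda$ and $\eta\le\lambda$. Proposition~\ref{pr:filter} and Theorem~\ref{th:mle}(i) then give
\[
\|\hat b-\bar b_{\pi_0}\|_T^2=O_\PP\bigl(T^{-\frac{d'+2}{2d'+2}}+\Delta^\alpha+\vep^\alpha\bigr).
\]
The first term is $o(T^{-1/2})$ in every dimension. Its exponent corresponds to the classical entropy bound for convex hulls \cite{BP,Ca}. The proof uses random approximants built by Maurey's sampling method \cite{Pi}, as in the analysis of penalized likelihood in \cite{BHLL}. These approximants preserve the noise term in mean, and this is why no assumption on the path is needed.

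\subsection{Minimax optimality}

Call the system \emph{periodic} if $\sigma$ and all $b(\cdot,y)$ are $\mathbb Z^d$-periodic, $C_b\le C_0$ and $|b(\cdot,0)|\le C_0$. Let $\|\cdot\|_2$ be the norm of $L^2([0,1]^d;\R^d)$, and let $\kw_k$ be the widths of $\cG$ in this norm. Put
\begin{gather*}
k_T=\min\{k\ge1:\ \kw_k\le k/\sqrt T\},\\
r_T=\min\Bigl\{T^{-\frac{d'+2}{2d'+2}},\ \ \min_{k\ge1}\Bigl(\frac kT+\kw_k\sqrt{\frac{\log T}T}+\frac{\sqrt k\log T}T\Bigr)\Bigr\}.
\end{gather*}

\begin{theorem}[Near optimality for each kernel]\label{th:minimax}
Consider a periodic system satisfying \eqref{eq:lip} and Assumption~\ref{as:dyn}, and let $\gamma\in(0,1)$.
\begin{enumerate}
\item Let $n\ge128k_T$, let $\lambda\ge C_\gamma T(r_T+\Delta^\alpha+\vep^\alpha\log T)$ be deterministic, and let $\eta\le\lambda$. With probability at least $1-\gamma$,
\[
\|\hat b-\bar b_{\pi_0}\|_2^2\le C\lambda/T .
\]
\item Let $T\kw_0^2\ge1$, and let $\tilde b$ be any estimator based on the continuous path of \eqref{eq:avg} on $[0,T]$. There is an absolutely continuous $\pi_0$ with $\mom(\pi_0)\le1$ for which, with probability at least $1-\gamma$,
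\[
\|\tilde b-\bar b_{\pi_0}\|_2^2\ge c_\gamma k_T/T .
\]
\end{enumerate}
\end{theorem}

Taking $k=k_T$ gives $r_T\le3(k_T/T)\log T$ always, and $r_T\le3(k_T/T)\sqrt{\log T}$ whenever $k_T\ge\log T$. By Lemma~\ref{le:part}, $k_T\le CT^{d'/(2d'+2)}$.

The closest earlier result is due to Zhang \cite{Zh}. For Gaussian regression with a fixed finite design and an $\ell_1$ constraint, Zhang characterizes the minimax risk by Kolmogorov widths, up to the square root of a logarithm. The form of our rate, and the splitting of the dictionary into a subspace and a small residual, come from that work. Zhang's estimator is built on a nearly optimal subspace. In Theorem~\ref{th:minimax} the subspace appears only in the proof, the dictionary is a continuum, and the design is generated by the process itself.

For $s>0$ let $\mathcal K_s$ be the class of periodic kernels that are $1$-Lipschitz in $y$ and satisfy $\sup_y\|b(\cdot,y)\|_{C^s}\le1$. Put
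\[
r_T^*=\begin{cases}T^{-\frac{d'+2}{2d'+2}},&d'\le d/s,\\[2pt]
T^{-\frac{d+2s}{2d+2s}}(\log T)^{\frac d{2d+2s}},&d'>d/s .\end{cases}
\]

\begin{theorem}[Exact worst-case rate]\label{th:exact}
Every $b\in\mathcal K_s$ has $r_T\le Cr_T^*$. Conversely, for each $\gamma\in(0,1)$ and all large $T$, there is $b\in\mathcal K_s$ for which the conclusion of Theorem~\ref{th:minimax}(ii) holds with $r_T^*$ in place of $k_T/T$.
\end{theorem}

The flow-based estimator thus attains the worst-case minimax rate up to a constant once $\Delta^\alpha+\vep^\alpha\log T=O(r_T^*)$. Since $d/(2d+2s)\to1/2$ as $s\to0$, the factor $\sqrt{\log T}$ above cannot in general be replaced by a smaller power. For all $d,d',s$, the rate $r_T^*$ is polynomially faster than the usual rate $T^{-2s/(2s+d)}$ for a drift known only to be $C^s$.

\section{Example}

\textbf{Model:} In the solvent model of \cite{SG}, $b(x,y)=-\sum_{i=1}^N\nabla\Phi(x-y_i)$, $d'=Nd$, and $Y$ is an ergodic Ornstein--Uhlenbeck process, which we start at a point or in equilibrium. If $\nabla\Phi$ is bounded and Lipschitz, then \eqref{eq:lip} and Assumption~\ref{as:dyn} hold with $q_0=0$, $\alpha=1$, $V$ constant and $U$ of linear growth. Constants in this section depend on the model.

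\textbf{Whole space:} The tagged particle need not be recurrent. Each $g_y$ is a combination, with coefficients in $[0,1]$, of $N$ elements of the one-particle dictionary. Lemma~\ref{le:part} therefore gives $\hat\kw_k\le Ck^{-1/d}$. With $\lambda$ and $n$ chosen accordingly, Theorem~\ref{th:oracle} gives the rate $(\log T/T)^{(d+2)/(2d+2)}+\Delta+\vep$ for every $N$.

\textbf{Periodic box:} If $\sigma$ and $\Phi$ are periodic and $\Phi$ is real analytic, Fourier truncation gives $\kw_k\le C\exp(-ck^{1/d})$. Hence $r_T\le C(\log T)^{\max(d,3/2)}/T$, again for every $N$.

\section{Conclusion}

The penalized flow estimator approaches the MLEs of least moment with an explicit bound on its fitted values. In periodic systems it also recovers the true averaged drift at the optimal worst-case rate, and at a nearly optimal rate for each kernel.

Our results concern approximate global minimizers of the exact loss. They do not cover the convergence of gradient training or the variational posterior of \cite{SG}. The constants depend on $d'$, the lower bounds are for the averaged equation, and we do not claim that the terms in $\Delta$ and $\vep$ are sharp.

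\appendix
\section{Theoretical details and proofs}

\subsection{Averaging in the observation filtration}

\begin{proof}[Proof of Proposition~\ref{pr:filter}]
The drift of $X$ is bounded in $L^6(\PP)$ and $\sigma$ is bounded. Hence
\begin{equation}\label{eq:incr}
\|X(t)-X(t')\|_{L^6}\le C|t-t'|^{1/2}\qquad(|t-t'|\le1).
\end{equation}
Since $\bar b_{\pi_0}$ is $\alpha$-H\"older, the second estimate follows from the first. The first is trivial for $\vep=0$, so let $\vep>0$.

Put $h_t=\sigma(X(t))^{-1}b(X(t),Y(t/\vep))$ and $O=\int\sigma(X)^{-1}dX=\int h\,dt+W$. As $\sigma$ is Lipschitz, $O$ and $X$ generate the same filtration $(\mathscr X_t)$. In this proof a hat denotes optional projection on $(\mathscr X_t)$. We use the filtering theorem of \cite{FKK}, which has two parts. First, $B=O-\int\hat h\,dt$ is a Brownian motion. Second, let $N$ be a square-integrable martingale of the full filtration with $\langle N,W\rangle=\int\zeta\,dr$ and $\EE\int|N|^2|h|^2dr<\infty$. Then
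\[
d\hat N_r=\EE[N_r(h_r-\hat h_r)+\zeta_r\mid\mathscr X_r]^\top dB_r .
\]
The first part gives the asserted representation, with
\[
\beta(t)-\bar b_{\pi_0}(X(t))=\EE[b^\circ(X(t),Y(t/\vep))\mid\mathscr X_t],\qquad b^\circ(x,y)=b(x,y)-\bar b_{\pi_0}(x).
\]

Fix $t'\le t$. Let $\phi$ be an $\mathscr X_{t'}$-measurable random function with $\pi_0(\phi)=0$ and $|\phi|\le\xi V$, where $\xi$ is a bounded random variable. Let $N$ be the martingale closed by $\phi(Y(t/\vep))$. For $t'\le r\le t$ we have $N_r=(P_{(t-r)/\vep}\phi)(Y(r/\vep))$, so
\[
\|N_r\|_{L^3}\le C\|\xi\|_{L^6}\bigl(1+(t-r)/\vep\bigr)^{-1}.
\]
On $[t',t]$ we have $\zeta=0$, because the future increments of $W$ are independent of the past and of all of $Y$. Also $\|h_r\|_{L^6}\le C$. The filtering equation, It\^o's isometry and H\"older's inequality give
\begin{equation}\label{eq:filt}
\bigl\|\EE[\phi(Y(t/\vep))\mid\mathscr X_t]\bigr\|_{L^2}\le C\|\xi\|_{L^6}\Bigl(\frac1{1+(t-t')/\vep}+\sqrt\vep\Bigr).
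\end{equation}

Put $t_0=t$ and $t_j=t-\min(2^{j-1}\vep,t,1)$ for $j\ge1$. Let $I$ be the first $j\ge1$ with $2^{j-1}\vep\ge t\wedge1$. Decompose
\[
b^\circ(X(t),\cdot)=\sum_{j<I}\bigl[b^\circ(X(t_j),\cdot)-b^\circ(X(t_{j+1}),\cdot)\bigr]+b^\circ(X(t_I),\cdot).
\]
Apply \eqref{eq:filt} coordinatewise to the $j$-th term, with $t'=t_j$ and $\xi=C(1\wedge|X(t_j)-X(t_{j+1})|^\alpha)$. Apply it to the last term with $t'=t_I$ and $\xi=C$. By \eqref{eq:incr}, and because $2^j\vep\le2$ for $j<I$,
\begin{align*}
\|\beta(t)-\bar b_{\pi_0}(X(t))\|_{L^2}
&\le C\sum_{j<I}(2^j\vep)^{\alpha/2}(2^{-j}+\sqrt\vep)+\frac C{1+(t\wedge1)/\vep}+C\sqrt\vep\\
&\le C\vep^{\alpha/2}+\frac C{1+t/\vep}.
\end{align*}
Squaring and integrating finishes the proof.
\end{proof}

\subsection{Approximation by flows}

\begin{proof}[Proof of Lemma~\ref{le:flow}]
Let $Z\sim\nu_{\rm ref}$, and let the target law have atoms $v_1,\dots,v_n$. Since $Z_1$ has no atoms, there is a step function $\chi$ with at most $n-1$ jumps such that $\chi(Z_1)$ has the target law. Replace each jump by a ramp of width $h$, which takes two ReLU units. The resulting network satisfies $\chi_h(Z_1)\to\chi(Z_1)$ in $L^p$ as $h\to0$.

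For RealNVP, split $Z=(Z^a,Z^b)$ with $Z_1$ in the first block. After a small perturbation, the first coordinates of the $v_i^b$ are distinct. Choose a bounded piecewise linear function $\chi'$ of that coordinate, with $n$ knots, such that $\chi'(v_i^b)=v_i^a$. The two layers $y^b=hZ^b+\chi_h^b(Z_1)$ and $y^a=hZ^a+\chi'(y^b)$ have an output that converges to $\chi(Z_1)$ in $L^p$.
\end{proof}

Write $|f|_*=\sup_x|f(x)|/C_b(x)$, so that $\|f\|_T\le\Gamma|f|_*$.

\begin{lemma}\label{le:part}
The set $\cG$ is compact for $|\cdot|_*$, and $|g_y|_*\le C$. There are nested Borel partitions of $\R^{d'}$, indexed by $j\ge0$, such that the $j$-th has at most $C2^{jd'}$ cells and $|g_y-g_{y'}|_*\le C2^{-j}$ on each cell. Consequently $\hat\kw_k\le C\Gamma k^{-1/d'}$, and $\kw_k\le Ck^{-1/d'}$ for periodic systems.
\end{lemma}

\begin{proof}
Let $\kappa=p-q_0-1>0$. Consider the shells $S_0=\{|y|<1\}$ and $S_l=\{2^{l-1}\le|y|<2^l\}$. By \eqref{eq:lip} and the quotient rule, for $y,y'\in S_l$,
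\[
|g_y|_*\le C2^{-l\kappa},\qquad |g_y-g_{y'}|_*\le C2^{-l(1+\kappa)}|y-y'| .
\]
The map $y\mapsto g_y$ is continuous and tends to $0=g_0$ at infinity, so $\cG$ is compact. At level $j$, merge all shells with $l\kappa>j$ into one cell. Cut every other shell $S_l$ by the dyadic cubes of side $2^{l+\lfloor l\kappa\rfloor-j}$. These partitions are nested and have the required oscillation. The number of cells is at most $1+\sum_l(2^{1+j-\lfloor l\kappa\rfloor})^{d'}\le C2^{jd'}$. For the widths, take the span of one element from each cell.
\end{proof}

The next lemma adapts the iterated partial coloring used for zonoid approximation in \cite{Ma,Sie}.

\begin{lemma}\label{le:sparse}
In a space with a Hilbert seminorm, let finitely many vectors $h_i$ lie within distance $\delta$ of a subspace of dimension at most $k$, where $k\ge1$. Let $a_i\ge0$ have sum $R$, and let $\ell_1,\ell_2$ be linear forms in $a$. There is $a'\ge0$, with at most $32k$ nonzero entries and the same sum and values of $\ell_1,\ell_2$, such that
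\[
\Bigl\|\sum_i(a_i'-a_i)h_i\Bigr\|\le11R\delta/\sqrt k .
\]
\end{lemma}

\begin{proof}
Write $h_i=v_i+r_i$ with $v_i$ in the subspace and $\|r_i\|\le\delta$. Suppose $a$ has $N>32k$ nonzero entries. The set $I=\{i:0<a_i\le2R/N\}$ has cardinality $m\ge N/2$. The quadratic form $\chi\mapsto\|\sum_I\chi_ia_ir_i\|^2$ on $\R^I$ has trace at most $m(2R\delta/N)^2$. So at most $m/4$ of its eigenvalues exceed $4(2R\delta/N)^2$.

Let $\mathsf E\subset\R^I$ consist of the $\chi$ that are orthogonal to the corresponding eigenvectors and satisfy
\[
\sum_I\chi_ia_iv_i=0,\qquad\sum_I\chi_ia_i=0,\qquad\ell_1(\chi a)=\ell_2(\chi a)=0,
\]
where $\chi a$ is the entrywise product extended by zero. Its codimension is at most $m/4+k+3\le m/2$. A vertex $\chi$ of $\mathsf E\cap[-1,1]^I$ thus has at least $m/2$ coordinates equal to $\pm1$. After a change of sign, at least $m/4\ge N/8$ of them equal $-1$.

Replace $a_i$ by $(1+\chi_i)a_i$ for $i\in I$. This preserves the constraints, leaves at most $7N/8$ nonzero entries, and moves $\sum a_ih_i$ by at most $4R\delta/\sqrt N$. Repeat until at most $32k$ entries remain. The total displacement is at most $4R\delta(32k)^{-1/2}/(1-\sqrt{7/8})\le11R\delta/\sqrt k$.
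\end{proof}

\subsection{Convergence to the MLE set}

\begin{proof}[Proof of Theorem~\ref{th:mle}]
(i) The bound on $E_n$ follows from Lemma~\ref{le:part}. The loss $\loss_\lambda$ is $\mathcal W_p$-continuous, so $\inf_{\mathcal Q_n}\loss_\lambda\le\loss_\lambda(\rho')$ for every $\rho'$ with at most $n$ atoms.

The mean of an integrable random vector lies in the convex hull of its range. Apply this and Carath\'eodory's theorem to $y\mapsto((b(x_m,y))_{m<M},|y|^p)\in\R^{dM+1}$. We obtain a law $\sum_i\rho_i\delta_{y_i}$ with at most $dM+2$ atoms and the same fitted values and moment as $\rho$. This settles the case $n\ge dM+2$.

Otherwise apply Lemma~\ref{le:sparse} with $k=\lfloor n/32\rfloor$, any $\delta>\hat\kw_k$, $h_i=g_{y_i}$, $a_i=w(y_i)\rho_i$ and
\[
\ell_1(a)=\sum_ia_i/w(y_i),\qquad \ell_2(a)=\sum_ia_i\langle g_{y_i},\bar b_\rho-z\rangle_T .
\]
Then $\rho'=\sum_ia_i'w(y_i)^{-1}\delta_{y_i}$ is a probability law with at most $n$ atoms and $\mom(\rho')=\mom(\rho)$. By \eqref{eq:rep}, $\bar b_{\rho'}-\bar b_\rho$ is orthogonal to $\bar b_\rho-z$. Hence
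\[
\loss_\lambda(\rho')-\loss_\lambda(\rho)=\tfrac T2\|\bar b_{\rho'}-\bar b_\rho\|_T^2\le61\,Tw(\rho)^2\delta^2/k .
\]
Let $\delta\downarrow\hat\kw_k$.

(ii) A sequence with bounded $p$-th moments has a weakly convergent subsequence. Along it the fitted values converge, because $b(x,\cdot)$ is continuous and $o(|y|^p)$. Also $\mom$ is weakly lower semicontinuous. Applying this to a sequence that minimizes $\mom$ in $\mathcal A$ shows that $\mathcal A_0\ne\emptyset$.

The fitted vectors form a convex set, and $\bar b_{\rho_*}$ is the projection of $z$ on it. Therefore $\|\hat b-z\|_T^2\ge\|\bar b_{\rho_*}-z\|_T^2+\|\hat b-\bar b_{\rho_*}\|_T^2$. Combine this with (i).

(iii) Let $m_*=\min_{\mathcal A}\mom$. By (ii), $\limsup\mom(\hat q)\le m_*$, and the fitted values converge to those of the MLEs. So every subsequence has a further subsequence converging weakly to some $\rho\in\mathcal A$. Along it,
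\[
m_*\le\mom(\rho)\le\liminf\mom(\hat q)\le\limsup\mom(\hat q)\le m_* .
\]
Thus $\rho\in\mathcal A_0$ and the moments converge, which gives $\mathcal W_p(\hat q,\rho)\to0$. Finally, \eqref{eq:lip} and H\"older's inequality give $|\hat b-\bar b_\rho|_*\le C(w(\hat q)+w(\rho))\mathcal W_p(\hat q,\rho)$.
\end{proof}

\subsection{The oracle inequality}

Let $\cF=\{\int g_y\,\mu(dy):|\mu|(\R^{d'})\le1\}$, where $\mu$ is a signed measure. Define
\[
S(f)=\sum_{m<M}f(x_m)^\top A(x_m)^{-1}\int_{m\Delta}^{(m+1)\Delta}\sigma(X)\,dB,\qquad
\Xi=\sup_{f\in\cF}\bigl(S(f)-\tfrac T8\|f\|_T^2\bigr).
\]

\begin{lemma}\label{le:basic}
If $\Xi\le\lambda/2$, then \eqref{eq:oracle} holds.
\end{lemma}

\begin{proof}
Let $f=\hat b-\bar b_\rho$ and $e_m=\Delta^{-1}\int_{m\Delta}^{(m+1)\Delta}(\beta(t)-\bar b_\rho(x_m))dt$. Then $\|e\|_T^2\le C_0D(\rho)$. Expanding the squares in Theorem~\ref{th:mle}(i) gives
\[
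\tfrac T2\|f\|_T^2+\lambda w(\hat q)\le\lambda w(\rho)+T\langle f,e\rangle_T+S(f)+w(\rho)^2E_n+\eta .
\]
We have $T\langle f,e\rangle_T\le\frac T8\|f\|_T^2+2T\|e\|_T^2$. By \eqref{eq:rep}, $f/R\in\cF$ for $R=w(\hat q)+w(\rho)\ge1$. Hence $S(f)\le R\,\Xi+\frac T8\|f\|_T^2$. Substituting these two bounds gives \eqref{eq:oracle}.
\end{proof}

Choose a point in each cell of Lemma~\ref{le:part}, and let $y^{(j)}$ be the chosen point of the level-$j$ cell containing $y$. Put
\[
\cH_0=\{\pm g_{y^{(0)}}\},\qquad\cH_j=\{\pm(g_{y^{(j)}}-g_{y^{(j-1)}})\}\quad(j\ge1),
\]
where $y$ ranges over $\R^{d'}$. Then $|\cH_j|\le C2^{jd'}$, and $|h|_*\le C2^{-j}$ for $h\in\cH_j$. Let $J=\lceil\log_2T\rceil$, $\cG_J=\{\pm g_{y^{(J)}}\}$ and $\cF_J=\operatorname{conv}\cG_J$. Thus $\log|\cG_J|\le C\log T$. Telescoping shows that every $f\in\cF$ satisfies
\begin{equation}\label{eq:tele}
f=\sum_{j\ge0}f_j,\quad f_j\in\operatorname{conv}\cH_j,\qquad f^J:=\sum_{j\le J}f_j\in\cF_J,\qquad|f-f^J|_*\le C/T .
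\end{equation}
For $f\in\cF_J$ we may take $f=f^J$.

Given a Hilbert seminorm, call a finite set $\cN$ a \emph{$v$-net} of $\cF'$ if, for every $f\in\cF'$ and every linear form $\ell$,
\[
\min_{F\in\cN}\bigl\{\ell(f-F)+\|f-F\|^2\bigr\}\le v .
\]
To check this, it suffices to find a random $F\in\cN$ for which $\ell(F)$ has mean $\ell(f)$ and $\|F-f\|^2$ has mean at most $v$. Our sets $\cN$ will be deterministic, while the seminorm and $v$ depend on the data.

\begin{lemma}\label{le:noise}
Let $\cN_0,\cN_1,\dots$ be deterministic finite sets of Borel functions. With probability at least $1-e^{-u}$ the following hold.
\begin{enumerate}
\item $\Xi\le\sup_{f\in\cF_J}\bigl(S(f)-\frac T{16}\|f\|_T^2\bigr)+C(\Gamma^2+1+u)$.
\item Whenever $\cN_i$ is a $v$-net of a set $\cF'$ for a seminorm that dominates $\|\cdot\|_T$,
\[
S(f)\le\tfrac T{32}\|f\|_T^2+C(Tv+\log|\cN_i|+i+1+u)\qquad(f\in\cF').
\]
\end{enumerate}
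\end{lemma}

\begin{proof}
For deterministic $F$, the variable $S(F)$ is the terminal value of a continuous local martingale with bracket at most $C_0^2T\|F\|_T^2$. Hence $\EE\exp\{\theta(S(F)-\frac T{64}\|F\|_T^2)\}\le1$ for $\theta=1/(32C_0^2)$. By a union bound, with probability at least $1-e^{-u}/2$,
\begin{equation}\label{eq:union}
S(F)\le\tfrac T{64}\|F\|_T^2+C(\log|\cN_i|+i+1+u)\qquad(i\ge0,\ F\in\cN_i).
\end{equation}
The net property with $\ell=32S/T$ gives $F\in\cN_i$ such that $S(f)\le S(F)+\frac T{32}(v-\|f-F\|_T^2)$. Since $\|F\|_T^2\le2\|f\|_T^2+2\|f-F\|_T^2$, (ii) follows.

Apply \eqref{eq:union} also to the sequence of sets $2^jT^{-1/2}\cH_j$. It gives $S(h)\le C2^{-j}\sqrt T(\Gamma^2+j+1+u)$ for $h\in\cH_j$. Summing over $j>J$ yields $S(f-f^J)\le C(\Gamma^2+1+u)$ for all $f\in\cF$. Together with $\|f^J\|_T^2\le2\|f\|_T^2+C\Gamma^2/T^2$, this proves (i).
\end{proof}

\begin{lemma}\label{le:nets}
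There are deterministic sets $\cN_k$, $k\ge0$, with the following properties.
\begin{enumerate}
\item $\log|\cN_0|\le CT^{d'/(2d'+2)}$. For every Hilbert seminorm bounded by $\Gamma'|\cdot|_*$, the set $\cN_0$ is a $v$-net of $\cF_J$ with $v=C\Gamma'^2T^{-(d'+2)/(2d'+2)}$.
\item For $k\ge1$, $\log|\cN_k|\le Ck\log T$. For $\|\cdot\|_T$, the set $\cN_k$ is a $v$-net of $\cF_J$ with $v=C(\hat\kw_k^2/k+\Gamma^2/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $K=T^{d'/(2d'+2)}$, and define the real number $j_0$ by $2^{j_0d'}=K$. Put $n_j=\lceil K8^{j_0-j}\rceil$ for $j\le j_0$ and $n_j=\lceil K2^{j_0-j}\rceil$ for $j>j_0$. Independently for each $j\le J$, let $F_j$ be the average of $n_j$ independent draws from $\cH_j$ with mean $f_j$. Then $F=\sum_{j\le J}F_j$ has mean $f$, and its variance is at most
\[
C\Gamma'^2\sum_j4^{-j}/n_j\le C\Gamma'^2K^{-1}4^{-j_0}\sum_j2^{-|j-j_0|}\le C\Gamma'^2K^{-1-2/d'}=v .
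\]
Let $\cN_0$ consist of all sums of such averages. There are at most $\binom{|\cH_j|+n_j}{n_j}$ averages at level $j$. Use $\log\binom{a+a'}{a}\le a\log(e(1+a'/a))$, in both orders. The logarithm of the count at level $j$ is then at most
\[
CK2^{(j-j_0)d'}(1+j_0-j)\quad(j\le j_0),\qquad C(K2^{j_0-j}+1)(1+j-j_0)\quad(j>j_0).
\]
The sum over $j\le J$ is at most $C(K+J^2)\le CK$.

(ii) Let $\cN_k$ consist of all averages of $\lceil T\rceil$ elements of $\cG_J$ of which at most $32k$ are distinct. Then $|\cN_k|\le(|\cG_J|(T+2))^{32k}$. Given $f$ and $\ell$, Lemma~\ref{le:sparse} yields a convex combination $f'$ of at most $32k$ elements of $\cG_J$ with $\ell(f')=\ell(f)$ and $\|f-f'\|_T^2\le C(\hat\kw_k^2/k+\Gamma^2/T)$. Let $F$ be the average of $\lceil T\rceil$ independent draws from this combination. It has mean $f'$ and variance at most $C\Gamma^2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
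Lemmas~\ref{le:noise} and \ref{le:nets} give $\Xi\le C(\Lambda+u)$ with probability at least $1-e^{-u}$. Apply Lemma~\ref{le:basic}.
\end{proof}

\subsection{Upper bound for periodic systems}

Let $\PP_\rho$ be the law on $[0,T]$ of \eqref{eq:avg} with drift $\bar b_\rho$, where $\mom(\rho)\le C_0$. Its generator can be written in uniformly elliptic divergence form with bounded coefficients. By Aronson's two-sided Gaussian bounds \cite{Ar} at time $1$ and the Markov property, its transition density on the torus satisfies
\begin{equation}\label{eq:dens}
c\le p_t(x,x')\le C\qquad(t\ge1).
\end{equation}
Write $\mu_M\phi=M^{-1}\sum_{m<M}\phi(x_m)$, and write $\int\phi$ for the integral over $[0,1]^d$.

\begin{lemma}\label{le:occ}
Let $\Psi$ be a deterministic finite set of periodic Borel functions with values in $[0,1]$. For $0\le\vep\le1$,
\[
\EE\max_{\phi\in\Psi}\Bigl(c\!\int\!\phi-\mu_M\phi\Bigr)_++\EE\max_{\phi\in\Psi}\Bigl(c\,\mu_M\phi-\int\!\phi\Bigr)_+\le C\Bigl(\frac{1+\log|\Psi|}T+\vep^\alpha\Bigr).
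\]
\end{lemma}

\begin{proof}
Let $L=\lceil1/\Delta\rceil$, so that $T/2\le M/L\le T$. Let $\Sigma$ be the sum of $\phi(x_m)$ over one residue class modulo $L$. Successive points of the class are at least one time unit apart. Condition successively, and use \eqref{eq:dens} with $e^{-\phi}\le1-\phi/2$ and $e^\phi\le1+2\phi$. Under $\PP_{\pi_0}$ this gives
\[
\EE_{\pi_0}e^{-\Sigma}\le e^{1-cT\int\phi},\qquad\EE_{\pi_0}e^{\Sigma}\le e^{1+CT\int\phi}.
\]
By convexity the same bounds hold for the average of $\Sigma$ over the classes, which is $(M/L)\mu_M\phi$. So, for suitable $c$, each of the two maxima $H$ in the statement satisfies $\EE_{\pi_0}e^{TH}\le1+e|\Psi|$.

Let $\PP^X$ be the law of $X$. Girsanov's theorem and Proposition~\ref{pr:filter} give $\mathrm{KL}(\PP^X\|\PP_{\pi_0})\le CT\vep^\alpha$. We conclude by the entropy inequality $T\,\EE H\le\mathrm{KL}(\PP^X\|\PP_{\pi_0})+\log\EE_{\pi_0}e^{TH}$.
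\end{proof}

The next lemma is a form of the classical maximal-volume argument behind Auerbach bases and D-optimal designs.

\begin{lemma}\label{le:vol}
Let $k\ge1$.
\begin{enumerate}
\item If $\kw_{k-1}>0$, there are $g^1,\dots,g^k\in\cG$ whose Gram matrix $G$ in $L^2$ is invertible, with $(G^{-1})_{ii}\le\kw_{k-1}^{-2}$ for all $i$.
\item If $\tau>4\kw_k^2$, there are $g^1,\dots,g^{4k}\in\cG$ such that $\min_a\{\|g-\sum_ia_ig^i\|_2^2+\tau|a|^2\}\le\tau$ for all $g\in\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $N=k$ and $\tau=0$ in (i), and $N=4k$ in (ii). By compactness, choose $g^1,\dots,g^N\in\cG$ that maximize $\det(G+\tau I)$. The maximum is positive in both cases. Put
\[
R_i(g)=\min_a\Bigl\{\Bigl\|g-\sum_{j\ne i}a_jg^j\Bigr\|_2^2+\tau|a|^2\Bigr\}.
\]
The Schur complement at the $i$-th diagonal entry is $\tau+R_i(g^i)$. By maximality,
\[
1/((G+\tau I)^{-1})_{ii}=\tau+R_i(g^i)=\tau+\max_{\cG}R_i .
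\]
In (i) we have $\max R_i\ge\kw_{k-1}^2$, as required.

In (ii), the eigenvalues of $G$ beyond the $k$ largest sum to at most $N\kw_k^2$. Thus $\operatorname{tr}G(G+\tau I)^{-1}\le k+N\kw_k^2/\tau\le N/2$, and so $\tau\operatorname{tr}(G+\tau I)^{-1}\ge N/2$. Some $i$ therefore has $((G+\tau I)^{-1})_{ii}\ge1/(2\tau)$, which means $\max R_i\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}(i)]
Put $\delta^2=\lambda/T$, $\bar r=r_T+\Delta^\alpha+\vep^\alpha\log T$ and $\|\cdot\|_+^2=\|\cdot\|_T^2+\|\cdot\|_2^2$. All functions in $\cF$ are bounded by a constant $C_g$, and $\Gamma\le C$. If $k_T\ge2$, then $\kw_k>k_T/(2\sqrt T)$ for all $k<k_T$. Together with Lemma~\ref{le:part}, this shows that $k_T+\log T\le CTr_T$.

\emph{Step 1: residuals.} For $k\ge1$, apply Lemma~\ref{le:vol}(ii) with $\tau=4\kw_k^2+1/T$. Let $a(f)$ minimize $\|f-\sum a_ig^i\|_2^2+\tau|a|^2$, and put $\Pi f=\sum a_i(f)g^i$. Both maps are linear. The first-order condition gives $\langle f-\Pi f,\Pi f\rangle_2\ge0$, so $\|\Pi f\|_2\le\|f\|_2$.

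For $g\in\cG_J$ we have $|a(g)|\le1$ and $\|g-\Pi g\|_2^2\le\tau$. The first bound implies $\sup_x|g-\Pi g|^2\le Ck$. Lemma~\ref{le:occ}, applied to the functions $|g-\Pi g|^2/(Ck)$, gives
\begin{equation}\label{eq:res}
\EE\hat\tau\le C\Bigl(\kw_k^2+\frac{k\log T}T+k\vep^\alpha\Bigr),\qquad\hat\tau:=\max_{g\in\cG_J}\|g-\Pi g\|_+^2 .
\end{equation}
Also $\hat\kw_{4k}^2\le2\hat\tau+C/T^2$. Taking $k=k_T$ and using $n\ge128k_T$, we get $\EE E_n\le CT\bar r$.

\emph{Step 2: a local net.} Fix $h\in(0,1]$. We construct a deterministic set $\cN$ that is a $v$-net of $\cF'=\{f\in\cF_J:\|f\|_2\le\delta\}$ for $\|\cdot\|_+$, with
\begin{equation}\label{eq:local}
\EE v+T^{-1}\log|\cN|\le C\bigl(h^2\delta^2+\bar r\log(e/h)\bigr).
\end{equation}
If $r_T$ equals the first term in its definition, take $\cN_0$ from Lemma~\ref{le:nets}. Otherwise let $k$ attain the inner minimum, and use Step 1 with this $k$.

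Equip $\R^{4k}$ with the Euclidean norm whose square is $a^\top(I+G/\delta^2)a$. For $f\in\cF'$, the vector $a(f)$ has norm at most $\sqrt2$. Let $(a^j)$ be an orthonormal basis and put $e_j=\sum_ia_i^jg^i$. Then $\|e_j\|_2\le\delta$. Since $\sum_ja^j(a^j)^\top=(I+G/\delta^2)^{-1}\le I$, we also have $\sum_j|e_j(x)|^2\le4kC_g^2$. By Lemma~\ref{le:occ}, the variable $\Theta=(4k)^{-1}\sum_j\|e_j\|_+^2$ satisfies
\[
\EE\Theta\le C(\delta^2+1/T+\vep^\alpha).
\]

Round the coordinates of $a(f)$ in this basis, independently and without bias, to adjacent multiples of $h/\sqrt{4k}$. The result lies in the ball of radius $3$, which contains at most $(C/h)^{4k}$ lattice points by a volume comparison. The corresponding function has mean $\Pi f$ and variance at most $h^2\Theta$.

Add to it the average of $K=\lceil Tr_T/\log T\rceil$ independent draws from $\{g-\Pi g:g\in\cG_J\}$ with mean $f-\Pi f$. The possible sums form a $v$-net $\cN$ with
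\[
v=h^2\Theta+\hat\tau/K,\qquad\log|\cN|\le C\bigl(k\log(e/h)+K\log T\bigr).
\]
By the definition of $r_T$, we have $K\ge\max(k/\log T,\ \kw_k\sqrt{T/\log T},\ \sqrt k)$. So \eqref{eq:res} gives $\EE\hat\tau/K\le C\bar r$, and \eqref{eq:local} follows.

\emph{Step 3: comparison of norms.} For $F\in\cN$ let $\phi_F=\min(|F|^2/C_g^2,1)$. With $u=\log(2/\gamma)$ and $c$ from Lemma~\ref{le:occ}, put
\[
Z=v+\frac{\log|\cN|+1+u}T+\max_{F\in\cN}\Bigl(c\!\int\!\phi_F-\mu_M\phi_F\Bigr)_++D(\pi_0)+\frac{E_n}T .
\]
By Steps 1 and 2, Lemma~\ref{le:occ} and Proposition~\ref{pr:filter}, $\EE Z\le C(h^2\delta^2+(u+\log(e/h))\bar r)$. Let $\zeta\in(0,1)$ be a small constant, fixed below. Choose first $h$ small and then $C_\gamma$ large. Markov's inequality then gives $Z\le\zeta\delta^2$ with probability at least $1-\gamma/2$. We work on the intersection of this event with that of Lemma~\ref{le:noise} for the set $\cN$.

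For $f\in\cF'$, the net property with $\ell=0$ gives $F\in\cN$ with $\|f-F\|_+^2\le v$. Pointwise, $\bigl||f|-C_g\sqrt{\phi_F}\bigr|\le|f-F|$. Therefore $\|f\|_2^2\le2C_g^2\int\phi_F+2v$ and $C_g^2\mu_M\phi_F\le2C_0(\|f\|_T^2+v)$. With Lemma~\ref{le:noise}(ii) we obtain
\[
\|f\|_2^2\le C_1(\|f\|_T^2+Z),\qquad S(f)\le\tfrac T{32}\|f\|_T^2+C_1TZ\qquad(f\in\cF'),
\]
where $C_1\ge1$ does not depend on $h$, $\zeta$ or $\gamma$.

Let $\zeta\le1/(64C_1^2)$. If $\|f\|_2=\delta$, these bounds imply $\|f\|_2^2\le2C_1\|f\|_T^2$ and $S(f)\le\frac T{16}\|f\|_T^2$. Both inequalities persist when $f$ is multiplied by a factor larger than one. As $\cF_J$ is convex and contains $0$, every $f\in\cF_J$ satisfies
\begin{equation}\label{eq:iso}
\|f\|_2^2\le2C_1\|f\|_T^2+\delta^2,\qquad S(f)-\tfrac T{16}\|f\|_T^2\le C_1\zeta\lambda .
\end{equation}

\emph{Step 4: conclusion.} Since $1+u\le TZ\le\zeta\lambda$, Lemma~\ref{le:noise}(i) gives $\Xi\le C\zeta\lambda$. Fix $\zeta$ so that this is at most $\lambda/2$. Lemma~\ref{le:basic} with $\rho=\pi_0$ yields $\|\hat b-\bar b_{\pi_0}\|_T^2\le C\delta^2$ and $w(\hat q)\le C$. In particular $\hat b-\bar b_{\pi_0}\in C\cF$. Now \eqref{eq:tele} and \eqref{eq:iso} give $\|\hat b-\bar b_{\pi_0}\|_2^2\le C\delta^2$.
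\end{proof}

\subsection{Lower bounds and the exact rate}

\begin{lemma}[Fano's inequality]\label{le:fano}
Let $\mu$ be a prior on finitely supported laws $\rho$ with $\mom(\rho)<1$, and let $\rho^0$ be a law with $\mom(\rho^0)\le1$. Suppose that $\mu(\|\bar b_\rho-f\|_2\le2\delta)\le e^{-H}$ for every $f$, and that
\[
1+T\int\|\bar b_\rho-\bar b_{\rho^0}\|_2^2\,\mu(d\rho)\le c\gamma H
\]
for a sufficiently small constant $c$. Then for every estimator $\tilde b$ there is an absolutely continuous $\pi_0$ with $\mom(\pi_0)\le1$ and $\PP_{\pi_0}(\|\tilde b-\bar b_{\pi_0}\|_2>\delta)\ge1-\gamma$.
\end{lemma}

\begin{proof}
Girsanov's theorem and \eqref{eq:dens} give $\mathrm{KL}(\PP_\rho\|\PP_{\rho^0})\le C(1+T\|\bar b_\rho-\bar b_{\rho^0}\|_2^2)$. The event $\{\|\tilde b-\bar b_\rho\|_2\le2\delta\}$ has probability at most $e^{-H}$ under $\mu\otimes\PP_{\rho^0}$. By data processing, its probability under $\mu(d\rho)\PP_\rho$ is at most
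\[
H^{-1}\Bigl(\log2+\int\mathrm{KL}(\PP_\rho\|\PP_{\rho^0})\,\mu(d\rho)\Bigr)\le\gamma/2 .
\]
So some $\rho$ has $\PP_\rho(\|\tilde b-\bar b_\rho\|_2>2\delta)\ge1-\gamma/2$. Convolve $\rho$ with the uniform law on a small ball. This changes the moment, the drift in supremum norm, and hence the path law in total variation, by arbitrarily little.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}(ii)]
Let $k=k_T$. Then $\kw_{k-1}\ge k/(2\sqrt T)$, by hypothesis if $k=1$ and by minimality otherwise. Take $g^i=g_{y_i}$ from Lemma~\ref{le:vol}(i), and let $\theta\sim N(0,G^{-1}/(16T))$. Each $\theta_i$ has variance at most $(2k)^{-2}$.

By \v Sid\'ak's inequality \cite{Sid}, a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. So the event $\{\max_i|\theta_i|\le1/(2k)\}$ has probability at least $2^{-k}$. Let $\mu$ be the law of $\theta$ conditioned on this event.

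Define $\rho^\theta$ by giving mass $(\frac1{2k}+\theta_i)/w(y_i)$ to $y_i$ and the remaining mass to $0$. Then $\mom(\rho^\theta)<1$, and $\bar b_{\rho^\theta}-\bar b_{\rho^0}=\sum_i\theta_ig^i$. Before conditioning, $\omega=4\sqrt T\sum_i\theta_ig^i$ is a standard Gaussian vector in a $k$-dimensional subspace of $L^2$. Conditioning multiplies its density by at most $2^k$. Jensen's inequality gives $\exp(\EE_\mu\|\omega\|_2^2/4)\le2^k2^{k/2}$, so $\EE_\mu\|\omega\|_2^2\le5k$.

The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence, for every $f$ and $h>0$,
\[
\mu(\|\omega-f\|_2\le h\sqrt k)\le(2\sqrt e\,h)^k\le(4h)^k .
\]
For $h=h_\gamma$ small, Lemma~\ref{le:fano} applies with $H=k\log(1/(4h))$ and $\delta=\frac h8\sqrt{k/T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
If $d'\le d/s$, the upper bound is part of the definition of $r_T$. Otherwise use Jackson's inequality $\kw_k\le Ck^{-s/d}$ with $k=\lceil(T\log T)^{d/(2d+2s)}\rceil$.

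For the lower bound we embed a sparse regression problem with random design, as in \cite{RWY}, into the kernel. Let $s'=\max(s,d/d')$, let $k$ be a large $d$-th power, and put $h=k^{-s'/d}$. Take translates $\varphi_1,\dots,\varphi_k$ of a smooth $\R^d$-valued bump of width $k^{-1/d}$ and height $ch$, with disjoint supports in the torus. Put $\varphi_\xi=\sum_l\xi_l\varphi_l$. For small $c$,
\[
\|\varphi_\xi\|_{C^s}\le1\ \text{ and }\ \sup|\varphi_\xi|\le h\quad(\xi\in[-1,1]^k),\qquad
\|\varphi_\xi\|_2^2=c'h^2|\xi|^2/k\quad(\xi\in\R^k).
\]

The set $\{1/4\le|y|\le1/2\}$ contains $N\asymp k^{s'd'/d}$ points at mutual distance at least $2h$. Let $Q=2$ if $d'\le d/s$; in this case $N\asymp k$. Otherwise let $Q=\lfloor N/k\rfloor$, so that $\log Q\asymp\log k$. Put $K=\lfloor c_1k/\log Q\rfloor$ with $c_1$ small. Then $KQ\le N$, and we label $KQ$ of the points as $y_{j,q}$, with $j\le K$ and $q\le Q$. For sign vectors $\xi_{j,q}\in\{\pm1\}^k$ define
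\[
b(x,y)=\sum_{j,q}\bigl(1-|y-y_{j,q}|/h\bigr)_+\,\varphi_{\xi_{j,q}}(x).
\]
At most one term is nonzero for each $y$, so $b\in\mathcal K_s$.

The Gilbert--Varshamov bound gives a code $\mathcal C\subset\{1,\dots,Q\}^K$ with mutual Hamming distances at least $K/4$ and $\log|\mathcal C|\ge cK\log Q$. For $\omega\in\mathcal C$ let $\rho^\omega=K^{-1}\sum_j\delta_{y_{j,\omega_j}}$. Its drift is $\varphi_{\bar\xi_\omega}$, where $\bar\xi_\omega=K^{-1}\sum_j\xi_{j,\omega_j}$.

Choose all signs independently and uniformly. For $\omega\ne\omega'$, the $k$ coordinates of $\sqrt K(\bar\xi_\omega-\bar\xi_{\omega'})$ are independent and uniformly sub-Gaussian, with variance in $[1/2,2]$. By Bernstein's inequality, $K|\bar\xi_\omega-\bar\xi_{\omega'}|^2/k\in[1/4,3]$ except with probability $2e^{-c_2k}$, where $c_2$ is absolute. There are at most $Q^{2K}\le e^{2c_1k}$ pairs. So for $c_1<c_2/4$ and large $k$, we can fix signs for which
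\[
\|\bar b_{\rho^\omega}-\bar b_{\rho^{\omega'}}\|_2^2\asymp h^2/K\asymp k^{-1-2s'/d}\log Q\qquad\text{for all }\omega\ne\omega'\text{ in }\mathcal C .
\]

Let $L_T=1$ if $d'\le d/s$ and $L_T=\log T$ otherwise. Let $k$ be the least $d$-th power with $k^{2+2s'/d}\ge C_\gamma TL_T$. For large $T$ we have $\log Q\asymp L_T$, so the squared distances above are of order $k/(C_\gamma T)$, with constants independent of $C_\gamma$. Meanwhile $\log|\mathcal C|\ge ck$.

For large $C_\gamma$, Lemma~\ref{le:fano} therefore applies to the uniform prior on $\mathcal C$, with $\rho^0$ any one of the $\rho^\omega$, $H=\log|\mathcal C|$ and $\delta^2=c_\gamma k/T$. Finally,
\[
k/T\ge T^{-1}(TL_T)^{d/(2d+2s')}=r_T^* .\qedhere
\]
\end{proof}

\end{document}
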